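# Simplicity, Truth, and Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that three demands on an inductive method determine which answer it conjectures in every information state. The demands are convergence to the truth, optimal directness of convergence, and invariance under translation of the data. The method they determine is Ockham's razor, relative to a simplicity order that the problem itself fixes. We characterize the problems in which all three demands can be met. Using Laver's theorem on infinite trees, we show that these include every solvable question with finitely many answers over a complete, separable metric space. Without completeness, every finite question still has a canonical simplicity order, and every solvable one has an optimally direct solution.

Key words: simplicity, Ockham's razor, objectivity, grue, linguistic invariance, learning, topology, well-quasi-order.

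## 1 Introduction

A method that finds the truth in the limit can say anything at all in the short run. Ockham's razor tells it to say the simplest thing. But what looks simplest can be altered by redescribing the data (Goodman, 1983). That leaves two questions.

I. Does an empirical problem fix its own simplicity order, however it is described?

II. Does the pursuit of truth fix which answer to conjecture, and when?

Salmon (1963) hoped to settle question (II), for the estimation of frequencies, by supplementing convergence with a criterion of linguistic invariance. The attempt is generally thought to have failed (Hacking, 1965). Learning theorists have appealed instead to costs, such as mind changes and elapsed time (Schulte, 1999; Luo and Schulte, 2006; Kelly, 2007).

Kelly, Genin, and Lin (2014), henceforth KGL, give that approach a general, topological form. They replace the given question with a *simplicity concept*, which is a suitable stratification of the possible worlds. They then show that Ockham's razor is necessary for finding the true stratum as directly as possible. However, one problem can have many conflicting simplicity concepts, and KGL offer only rules of thumb for choosing among them. Moreover, their argument can forbid a conjecture but cannot mandate one, since suspending judgment incurs no reversal.

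This paper answers both questions, without changing the question under inquiry. Every problem determines a canonical pre-order on its worlds, relative to which:

- a solution is optimally direct iff it conjectures an answer *only if* that answer holds in a simplest world;
- if optimal solutions exist, then every translation-invariant solution conjectures an answer *whenever* that answer holds in a simplest world.

So there is at most one optimal, invariant way to conjecture. Proposition 9, the main result, states that uniqueness and says exactly when such a method exists. Existence requires that the canonical order have open upward sets, the property that KGL associate with normal science. They assume it where they need it. We prove that it holds for *every* finite partition of *every* information space (proposition 4).

Sections 2 and 3 introduce problems and patterns of conjectures. Sections 4 and 5 develop the canonical order. Sections 6 and 7 derive the two halves of the razor, and section 8 joins them. Section 9 gives examples. Proofs are in section 11.

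Several ingredients are borrowed. Kelly (2007) defines empirical complexity from the answer sequences that nature can force. Genin and Kelly (2019) derive necessary conditions for reversal and cycle optimality with respect to the original question. We replace sequences with infinite, branching patterns. Our forcing relations are topological simulations, as in Fernández-Duque (2011), and our translations are Wadge reductions, extended to second countable spaces along the lines of Pequignot (2015).

Labelled forests classify the Wadge degrees of solvable, finite partitions of Baire space (Hertling, 1993; Selivanov, 2007; see Kihara and Selivanov, 2019, for later developments). For finite Borel partitions of that space, the degrees are well-founded by van Engelen et al. (1987). Those are the closest mathematical precedents for proposition 4, which assumes neither completeness nor definability. The principal novelty here is the derivation of a unique method from convergence, directness, and invariance.

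## 2 Problems and Solutions

We adopt KGL's framework. A *problem* is a triple $\mathfrak P=(W,\mathcal I,\mathcal Q)$. The set $\mathcal I$ of *information states* is a countable basis of non-empty sets for a topology on the set $W$ of worlds. The *question* $\mathcal Q$ is a countable partition of $W$ into at least two *answers*. Let $\phi(w)$ be the answer containing $w$, let $\mathcal I(w)$ be the set of states containing $w$, and let $\mathsf{rel}(E)$ be the union of the answers that meet $E$. The letters $E,F,G,H$ range over $\mathcal I$.

A *method* $\lambda$ assigns a non-empty union of answers to each state. It *conjectures* $A$ at $E$ iff $\lambda(E)=A\in\mathcal Q$. Otherwise it *suspends* at $E$. State $E\in\mathcal I(w)$ is *locking* for $\lambda,w$ iff $\lambda(F)=\phi(w)$ for all $F\in\mathcal I(w)$ included in $E$. A *solution* is a method for which each world has a locking state. In that case, each neighborhood of $w$ includes a locking state for $w$.

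A partition is *homogeneous* iff each cell that meets the closure of another cell is included in that closure. KGL's simplicity concepts are the countable, homogeneous partitions into locally closed cells, within each of which the answers are relatively open.

## 3 Patterns of Conjectures

A *pattern* is a countable, possibly empty, pre-ordered set $P$, each of whose nodes $s$ is labelled with an answer $\ell(s)$. Read $s\le t$ as saying that conjecture $t$ can follow conjecture $s$. The pattern $P_\lambda(E)$ of method $\lambda$ in $E$ consists of the states $F\subseteq E$ at which $\lambda$ conjectures, ordered by reverse inclusion and labelled by $\lambda$.

A *simulation* of $P$ by $P'$ is a relation $Z$ between equally labelled nodes such that, if $sZs'$ and $s\le t$, then $tZt'$ for some $t'\ge s'$. Write $P\sqsubseteq P'$ iff some simulation has all of $P$ as its domain. The relation $\sqsubseteq$ is a pre-order.

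Solution $\lambda$ is *optimal* iff
$$P_\lambda(E)\sqsubseteq P_\mu(E),\quad\text{for every solution }\mu\text{ and every state }E.$$
Thus, whatever course of opinion nature elicits from $\lambda$, she can elicit from any competitor, step by step, without knowing what comes next. An optimal solution therefore minimizes worst-case mind changes, returns to abandoned answers, and ordinal mind change bounds, all at once. Solution $\lambda$ is *sub-optimal* iff some solution $\mu$ has $P_\mu(E)\sqsubseteq P_\lambda(E)$ for all $E$, and the converse relation fails for some $E$.

A *forcing relation* for $P$ is a relation $R\subseteq P\times W$ such that, whenever $sRw$:

- $w\in\ell(s)$;
- for each $t\ge s$, every neighborhood of $w$ contains some $v$ such that $tRv$.

Unions of forcing relations are forcing relations, so there is a largest one. Let $M_s$ be the set of worlds that it relates to $s$. Then $M_s$ depends only on the cone $\{t:t\ge s\}$, and, by maximality,
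$$w\in M_s\quad\text{iff}\quad w\in\ell(s)\text{ and }w\in\mathsf{cl}(M_t)\text{ for all }t\ge s\text{ other than }s.\tag{1}$$
Say that $P$ is *forcible* in $E$ iff $E$ meets every $M_s$. Let $\mathsf{Forc}(E)$ be the collection of such patterns, and let
$$\mathsf{Forc}(w)=\bigcap_{E\in\mathcal I(w)}\mathsf{Forc}(E).$$
So $P\in\mathsf{Forc}(w)$ iff $w\in\mathsf{cl}(M_s)$ for every node $s$. No solution avoids a forcible pattern:

**Proposition 1.** *If $P\in\mathsf{Forc}(E)$ and $\mu$ is a solution, then $P\sqsubseteq P_\mu(E)$.*

## 4 Canonical Simplicity

In a simple world, nature keeps more surprises in reserve. Accordingly, define the *canonical order* by:
$$w\preceq v\quad\text{iff}\quad\mathsf{Forc}(v)\subseteq\mathsf{Forc}(w).$$
It depends only on the topology and the question. Its equivalence classes are called *degrees*. World $w$ is *simplest* in $E$ iff $w\in E$ and $w\preceq v$ for all $v\in E$. A *tie* is a pair of worlds of the same degree in which different answers are true.

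The order can also be characterized without mention of patterns. Given a pre-order on $W$, let ${\uparrow}v$ and ${\downarrow}v$ be the sets of worlds weakly above and weakly below $v$. Call the pre-order a *simplicity order* iff, for each $v$:

(o1). ${\uparrow}v$ is open;

(o2). ${\downarrow}v=\mathsf{cl}\big({\downarrow}v\cap\phi(v)\big)$.

The first condition says that lower bounds on complexity are verifiable. The second is a weak form of homogeneity. It says that the worlds as simple as $v$ are those in which one never refutes the hypothesis "the world is as simple as $v$, and has the same answer". Each of KGL's simplicity concepts that refines $\mathcal Q$ and has open upward sets induces a simplicity order.

**Proposition 2.** *The canonical order satisfies (o2), and includes every simplicity order. Hence, $\mathfrak P$ has a simplicity order iff $\preceq$ satisfies (o1), in which case $\preceq$ is the unique, greatest one.*

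Say that $\mathfrak P$ is *normal* iff it has a simplicity order. When the question is already homogeneous, normal or not, we recover the Popperian order used by KGL.

**Proposition 3.** *If $\mathcal Q$ is homogeneous, then $w\preceq v$ iff $\phi(w)\subseteq\mathsf{cl}(\phi(v))$.*

## 5 Finite Questions Are Normal

Normality looks like a strong hypothesis. It says that, in each world, a time comes after which no further information removes any pattern from nature's repertoire. For finite questions, however, it always holds. The answers need not even be Borel.

**Proposition 4.** *Suppose that $\mathcal Q$ is finite. Then $\mathfrak P$ is normal. There are countably many degrees, each is locally closed, and they contain no infinite antichain and no infinite, strictly ascending chain. Normality also holds if each world merely has a neighborhood that meets finitely many answers.*

The proof rests on the following result, which extends Nash-Williams (1965). A *tree* is a partial order with a least element, in which the predecessors of each element form a finite chain. Infinite branches and infinite branching are both allowed.

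**Laver's theorem** (Laver, 1971, special case). *Let $T_0,T_1,\dots$ be trees labelled from one finite set. Then, for some $i<j$, there is an injective map from $T_i$ into $T_j$ that preserves order and labels.*

## 6 Directness and the Negative Razor

Ockham's razor can be read as a prohibition or as a command. Method $\lambda$ satisfies:

- the *negative razor* iff it conjectures $A$ at $E$ only if $A$ contains a simplest world of $E$;
- the *positive razor* iff it conjectures $A$ at $E$ whenever $A$ contains a simplest world of $E$.

The prohibition is exactly what directness requires, in every problem.

**Proposition 5.** *For an arbitrary solution $\lambda$ to an arbitrary problem, the following are equivalent:*

1. *$\lambda$ is optimal;*
2. *$\lambda$ is not sub-optimal;*
3. *$P_\lambda(E)\in\mathsf{Forc}(E)$, for every $E$;*
4. *$\lambda$ satisfies the negative razor.*

KGL compare finite sequences of outputs, which may be disjunctive. Applied to the original question, their standard of *reversal optimality* is as follows. Let $\mu$ be a solution and let $C$ be an answer. Suppose that $E\supseteq E_0\supseteq\dots\supseteq E_n$, that $E_n$ meets $C$, and that successive outputs $\lambda(E_i)$ are disjoint. Then there must exist $E\supseteq F_0\supseteq\dots\supseteq F_n$ such that $F_n$ meets $C$ and $\mu(F_i)\subseteq\lambda(E_i)$ for each $i$. *Cycle optimality* is the same requirement, restricted to cases in which $\lambda(E_n)\subseteq\lambda(E_0)$.

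**Proposition 6.** *Every solvable, normal problem has an optimal solution that is also reversal optimal and cycle optimal. In particular, every solvable, finite question has one.*

## 7 Objectivity and the Positive Razor

Directness never obliges one to speak. The obligation comes from invariance, by an argument that is elementary in the case of counting effects. Suppose that $n$ effects have been seen. If no more appear, a solution eventually conjectures "$n$". But the problem it faces then is a copy of the problem it faces now. So if it treats like problems alike, it conjectures "$n$" now. We show that the argument applies to every solvable, finite question, and to many infinite ones.

A *stream* for $w$ in $E$ is a downward-nested sequence of open subsets of $E$ that forms a neighborhood basis at $w$. A *translation* of $E$ into $F$ is a function $\tau$ from finite sequences of open sets to open sets, with the following property. If $(U_n)$ is a stream for $w$ in $E$, then $\big(\tau(U_0,\dots,U_n)\big)$ is a stream in $F$ for some $w'$ such that $\phi(w')=\phi(w)$. So a translation rewrites the data, as they arrive, without changing the true answer. Every answer-preserving homeomorphism from $E$ onto $F$ provides one.

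Write $E\equiv F$ iff each state translates into the other. Method $\lambda$ is *objective* iff
$$E\equiv F\quad\text{implies}\quad\lambda(E)=\lambda(F).$$
The idea is that a difference which can be translated away in both directions is no ground for a difference in verdict.

**Proposition 7.** *If $E$ translates into $F$, then $\mathsf{Forc}(E)\subseteq\mathsf{Forc}(F)$. If $\mathfrak P$ has an optimal solution, then the converse holds as well.*

**Proposition 8.** *If $\mathfrak P$ has an optimal solution, then every objective solution satisfies the positive razor. In particular, every objective solution to a finite question does so.*

The objective solution is not assumed to be optimal. For finite questions, then, the positive razor follows from convergence and invariance alone, with no appeal to costs or to prior probabilities.

## 8 The Uniqueness of Ockham's Method

Define:
$$\lambda_{\mathsf{Ock}}(E)=\begin{cases}A&\text{if }A\text{ is the only answer containing a simplest world of }E;\\ \mathsf{rel}(E)&\text{if there is no such answer.}\end{cases}$$
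The main result covers every countable question.

**Proposition 9.** *Let $\mathfrak P$ be an arbitrary problem. Every objective, optimal solution conjectures $A$ at $E$ if and only if $A$ contains a simplest world of $E$. Furthermore, the following are equivalent:*

1. *$\mathfrak P$ is normal and has no ties;*
2. *for every countable basis of the topology, $\lambda_{\mathsf{Ock}}$ is an objective, optimal solution;*
3. *for some countable basis of the topology that is closed under finite unions, there exists an objective, optimal solution.*

Thus, two objective, optimal solutions can differ only in the disjunctions they report while both suspend. The implication from (3) to (1) shows that the very existence of a simplicity order follows from the demands on method.

For finite questions, there is a single obstruction. Say that $\mathfrak P$ is *scattered* iff each non-empty set of worlds has a non-empty, relatively open subset included in one answer. That is equivalent to KGL's definition by transfinite removal of interior points.

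**Proposition 10.** *If $\mathcal Q$ is finite, then the following are equivalent:*

1. *$\mathfrak P$ has an objective solution;*
2. *$\lambda_{\mathsf{Ock}}$ is an objective, optimal solution;*
3. *there are no ties;*
4. *there is no non-empty set of worlds in which two distinct answers are both dense;*
5. *$\mathfrak P$ is scattered.*

A space is *hereditarily Baire* iff each closed subspace satisfies the Baire category theorem. Completely metrizable spaces are examples. In such spaces, solvability already excludes the obstruction.

**Proposition 11.** *If $W$ is hereditarily Baire, then $\lambda_{\mathsf{Ock}}$ is an objective, optimal solution to every solvable, finite question on $W$, and all such solutions make the same conjectures. If $W$ is not hereditarily Baire, then some solvable, binary question on $W$ has no objective solution.*

## 9 Examples

Begin with a question that is not its own simplicity concept. Let $W=\mathbb R$, with rational intervals as states, and ask whether $\theta\le0$ or $\theta>0$. There are three canonical degrees, with $\{0\}$ below the two open half-lines. So Ockham's method conjectures "$\theta\le 0$" until that answer is refuted. The special status of the point $0$ was not mentioned in the question.

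The theory also adjudicates among simplicity concepts. Let $W=\{a,b,c\}$, with states $W$, $\{a,b\}$, $\{b\}$, and $\{c\}$, and ask which world is actual. The question is a simplicity concept for itself, and counsels suspension at $W$. The Cantor-Bendixson concept, recommended by KGL's principle (s10), ranks $a$ below both other worlds. By propositions 3 and 5, conjecturing $\{a\}$ at $W$ is sub-optimal.

Next, let $W$ be the polynomials on $[0,1]$, with a countable basis of balls in the supremum norm, and ask for the degree. The question is homogeneous and normal, so Ockham's method conjectures the least degree $n$ compatible with the current ball $E$. Here, invariance under homeomorphisms already yields the positive razor. If $p\in E$ has degree $n$ and $F\subseteq E$ is a ball containing $p$, then rescaling each ray from $p$ maps $E$ homeomorphically onto $F$ and preserves degree.

Over the same space, ask instead whether the quadratic coefficient is zero. Each answer is a countable union of locally closed sets, so the question is solvable (Baltag et al., 2016). By proposition 6, it has an optimal solution. But both answers are dense, since the polynomials in $x^3$ are dense, so it has no objective solution. The same holds of KGL's question whether a number is even or odd. Intuitions of simplicity in such cases must draw on something beyond the problem's translation class, such as a finer question.

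Finally, proposition 4 fails for infinite questions, even on compact metric spaces. Let $W=\{0\}\cup\{1/n:n\ge1\}$, and ask which world is actual. By proposition 3, distinct worlds are incomparable, so no state containing $0$ has a simplest world. The problem is solvable, but by proposition 5 no solution is optimal.

## 10 Conclusion and Projects

Every problem determines a canonical order. Directness forbids conjecturing anything but the answer true in a simplest world. Where directness is attainable, objectivity forbids withholding that answer. For solvable, finite questions over complete spaces, both demands can always be met, and they settle every conjecture.

The scope of the result should be kept in view. Our comparison of conjectures is more exacting than a comparison of finite sequences, and translations are more general than the symmetries considered by KGL. Both choices make existence harder to prove and uniqueness easier. It remains to determine how much of the positive razor follows from invariance under homeomorphisms alone.

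We have also not characterized objective solvability for infinite questions that lack optimal solutions. Nor have we treated statistical data. The relevant topology is known (Genin and Kelly, 2017), but a sample typically refutes nothing, so one first needs an account of the problem that remains after sampling.

## 11 Proofs

For answer $A$ and pattern $P$, let $A\cdot P$ result from adding a new node $r$, labelled $A$, strictly below all of $P$. By (1):
$$M_r=A\cap\{w:P\in\mathsf{Forc}(w)\}.\tag{2}$$

**Lemma 1.**

1. *If $P\sqsubseteq P'$ and $P'\in\mathsf{Forc}(E)$, then $P\in\mathsf{Forc}(E)$.*
2. *Let $x$ be a world or a state. There is $P_x\in\mathsf{Forc}(x)$ such that, for each world or state $y$, $P_x\in\mathsf{Forc}(y)$ iff $\mathsf{Forc}(x)\subseteq\mathsf{Forc}(y)$.*
3. *In the canonical order, ${\downarrow}v=\{w:P_v\in\mathsf{Forc}(w)\}$, which is closed.*

*Proof of lemma 1.* For (1), the composition of a simulation with a forcing relation is a forcing relation.

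For (2), choose a member of $\mathsf{Forc}(x)\setminus\mathsf{Forc}(F)$ for each state $F$ for which there is one. Let $P_x$ be the disjoint union of those countably many patterns. A disjoint union is forcible in a state iff each summand is. So $P_x\in\mathsf{Forc}(x)$, and the equivalence holds when $y$ is a state. For a world $y$, intersect over $\mathcal I(y)$.

Claim (3) follows, since $\{w:P\in\mathsf{Forc}(w)\}=\bigcap_s\mathsf{cl}(M_s)$. $\square$

**Lemma 2.**

1. *World $w\in E$ is simplest in $E$ iff $\mathsf{Forc}(w)=\mathsf{Forc}(E)$.*
2. *Answer $A$ contains a simplest world of $E$ iff $A\cdot P\in\mathsf{Forc}(E)$ for all $P\in\mathsf{Forc}(E)$.*
3. *If $E$ is included in one answer, then each world in $E$ is simplest in $E$.*

*Proof of lemma 2.* For (1), note that $\mathsf{Forc}(v)\subseteq\mathsf{Forc}(E)$ for all $v\in E$. That yields the right-to-left implication. Conversely, let $w$ be simplest in $E$, let $P\in\mathsf{Forc}(E)$, and let $s\in P$. Choose $v\in E\cap M_s$. The cone above $s$ is in $\mathsf{Forc}(v)\subseteq\mathsf{Forc}(w)$, so $w\in\mathsf{cl}(M_s)$. Hence, $P\in\mathsf{Forc}(w)$.

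For (2), suppose that $w\in A$ is simplest in $E$ and that $P\in\mathsf{Forc}(E)$. Then $P\in\mathsf{Forc}(w)$, so $w\in E\cap M_r$ by equation (2). So $A\cdot P\in\mathsf{Forc}(E)$. Conversely, if $A\cdot P_E\in\mathsf{Forc}(E)$, then some $w\in E\cap A$ has $P_E\in\mathsf{Forc}(w)$. By lemma 1.2, $\mathsf{Forc}(E)\subseteq\mathsf{Forc}(w)$, so $w$ is simplest in $E$.

For (3), if $w\in E\subseteq A$, then $\mathsf{Forc}(w)$ consists of exactly the patterns with no label other than $A$. $\square$

*Proof of proposition 1.* Relate $s$ to $F$ iff $F\subseteq E$ is locking for $\mu$ and some world in $M_s$. Then $\mu(F)=\ell(s)$. Each $s$ is related to some state, because $E$ meets $M_s$. If $s$ is related to $F$ and $t\ge s$, then $F$ contains some $v\in M_t$. So $t$ is related to any locking state for $v$ included in $F$. $\square$

*Proof of proposition 2.* Let $A=\phi(v)$, and consider $A\cdot P_v$. By equation (2) and lemma 1.3, $M_r=A\cap{\downarrow}v$, which contains $v$. So $A\cdot P_v\in\mathsf{Forc}(v)$. If $w\preceq v$, then $A\cdot P_v\in\mathsf{Forc}(w)$, so $w\in\mathsf{cl}(A\cap{\downarrow}v)$. Since ${\downarrow}v$ is closed, (o2) follows.

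Now let $\trianglelefteq$ be a simplicity order, and let $P$ be a pattern. Define $sRu$ iff $u\in\ell(s)$ and $u\trianglelefteq x$ for some $x\in M_s$. We claim:

$(*)$ If $w\trianglelefteq v$ and $v\in\mathsf{cl}(M_t)$, then each neighborhood of $w$ contains some $u$ such that $tRu$.

By (o1), there is $y\in M_t$ such that $v\trianglelefteq y$. So $w\trianglelefteq y$. By (o2), each neighborhood of $w$ contains some $u\trianglelefteq y$ in $\phi(y)=\ell(t)$. That proves $(*)$.

If $sRu$ is witnessed by $x$, then $x\in\mathsf{cl}(M_t)$ for all $t\ge s$. So $(*)$ shows that $R$ is a forcing relation, and $tRu$ implies $u\in M_t$. If $w\trianglelefteq v$ and $P\in\mathsf{Forc}(v)$, then $(*)$ yields $w\in\mathsf{cl}(M_t)$ for each $t$. Hence, $w\preceq v$.

Finally, each upward set for $\preceq$ is then a union of upward sets for $\trianglelefteq$, so it is open. $\square$

*Proof of proposition 3.* The one-node pattern labelled $\phi(v)$ is in $\mathsf{Forc}(v)$. So $w\preceq v$ implies $w\in\mathsf{cl}(\phi(v))$, and homogeneity yields $\phi(w)\subseteq\mathsf{cl}(\phi(v))$.

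Conversely, assume that inclusion, and let $P\in\mathsf{Forc}(v)$. If $s\le t$, then $\varnothing\ne M_s\subseteq\mathsf{cl}(M_t)$, so $\ell(s)\subseteq\mathsf{cl}(\ell(t))$ by homogeneity. Therefore, $M_s=\ell(s)$ for all $s$. Since $v\in\mathsf{cl}(\ell(s))$, homogeneity yields $w\in\mathsf{cl}(\phi(v))\subseteq\mathsf{cl}(M_s)$. So $P\in\mathsf{Forc}(w)$. $\square$

**Lemma 3.** *Suppose that open set $U$ meets only finitely many answers. Then each infinite sequence of worlds in $U$ has an infinite subsequence $u_0\succeq u_1\succeq\cdots$.*

*Proof of lemma 3.* For pattern $P$, let $T(P)$ be the tree of finite, non-decreasing sequences in $P$, ordered by extension. Give the empty sequence a special label, and give each other sequence the label of its last entry. Suppose that $f:T(P)\to T(P')$ preserves order and labels. Relating the last entry of $\sigma$ to the last entry of $f(\sigma)$, for each non-empty $\sigma$, gives a simulation that witnesses $P\sqsubseteq P'$.

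Let $v_0,v_1,\dots$ be in $U$. Each label occurring in $P_{v_i}$ meets $U$, so only finitely many labels occur. By Laver's theorem, $P_{v_i}\sqsubseteq P_{v_j}$ for some $i<j$. By lemma 1, $P_{v_i}\in\mathsf{Forc}(v_j)$, so $v_j\preceq v_i$.

Now color each pair $i<j$ according to whether $v_j\preceq v_i$. The preceding argument applies to every subsequence, so no infinite set of indices has only negative pairs. By Ramsey's theorem, some infinite set has only positive pairs. $\square$

*Proof of proposition 4.* Let $w\in W$. Let $E_0\supseteq E_1\supseteq\cdots$ be a neighborhood basis at $w$ such that $E_0$ meets finitely many answers. Suppose that no $E_n$ is included in ${\uparrow}w$. Choose $v_n\in E_n$ such that $w\not\preceq v_n$. By lemma 3, there is a subsequence $u_0\succeq u_1\succeq\cdots$. It lies in ${\downarrow}u_0$, which is closed, and it converges to $w$. So $w\preceq u_0$. Contradiction.

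Hence, each ${\uparrow}w$ is a neighborhood of $w$. By transitivity, it is a neighborhood of each of its members. So (o1) holds, and $\mathfrak P$ is normal by proposition 2.

The degree of $w$ is ${\uparrow}w\cap{\downarrow}w$, which is locally closed. Assign to each $w$ a state in $\mathcal I(w)$ included in ${\uparrow}w$. Worlds assigned the same state have the same degree, so there are countably many degrees. When $\mathcal Q$ is finite, lemma 3 with $U=W$ excludes infinite antichains and infinite, strictly ascending chains. $\square$

*Proof of proposition 5.* Statement (3) implies (1), by proposition 1, and (1) implies (2), by definition. We show that (2) implies (3), and that (3) and (4) are equivalent.

*From (2) to (3).* If a simulation of $P_\lambda(E)$ by $P_\mu(E')$ relates $F$ to $G$, then its restriction to the cones above those nodes witnesses $P_\lambda(F)\sqsubseteq P_\mu(G)$. We use that fact twice. First, we establish:

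$(**)$ If $\lambda$ conjectures $A$ at $E$, then there is $w\in E\cap A$ such that $P_\lambda(E)\sqsubseteq P_\lambda(G)$ for all $G\in\mathcal I(w)$.

Suppose not. Define $\mu(F)=W$ if $F\subseteq E$, $\lambda(F)=A$, and $P_\lambda(E)\sqsubseteq P_\lambda(F)$. Let $\mu(F)=\lambda(F)$ otherwise.

Then $\mu$ is a solution. If $w\notin E$, no state containing $w$ is affected. If $w\notin A$, no locking state for $\lambda,w$ is affected. If $w\in E\cap A$, there is $G\in\mathcal I(w)$ such that $P_\lambda(E)\not\sqsubseteq P_\lambda(G)$. No $F\subseteq G$ is affected, since $P_\lambda(F)\sqsubseteq P_\lambda(G)$.

For every $G$, the identity relation witnesses $P_\mu(G)\sqsubseteq P_\lambda(G)$. Since $\lambda$ is not sub-optimal, $P_\lambda(E)\sqsubseteq P_\mu(E)$. The simulation relates node $E$ to some $F\subseteq E$ such that $\mu(F)=A$. So $\lambda(F)=A$ and $P_\lambda(E)\sqsubseteq P_\mu(F)\sqsubseteq P_\lambda(F)$. But then $\mu(F)=W\ne A$. That proves $(**)$.

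Now fix an arbitrary $E$. For $F\in P_\lambda(E)$, define $FRw$ iff $w\in\lambda(F)$ and $P_\lambda(F)\sqsubseteq P_\lambda(G)$ for all $G\in\mathcal I(w)$. By $(**)$, each node is related to a world in $E$. It remains to check that $R$ is a forcing relation.

Let $FRw$, let $F'\subseteq F$ be a node, and let $G\in\mathcal I(w)$. Since $P_\lambda(F)\sqsubseteq P_\lambda(G)$, there is $G'\subseteq G$ such that $\lambda(G')=\lambda(F')$ and $P_\lambda(F')\sqsubseteq P_\lambda(G')$. By $(**)$, there is $v\in G'\cap\lambda(G')$ such that $P_\lambda(G')\sqsubseteq P_\lambda(H)$ for all $H\in\mathcal I(v)$. So $v\in G$ and $F'Rv$.

*From (3) to (4).* Suppose that $\lambda$ conjectures $A$ at $E$. Then $E$ is the least node of $P_\lambda(E)$. Choose $w\in E\cap M_E$. Then $w\in A$ and $P_\lambda(E)\in\mathsf{Forc}(w)$. By proposition 1 and lemma 1.1, $\mathsf{Forc}(E)\subseteq\mathsf{Forc}(w)$. So $w$ is simplest in $E$.

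*From (4) to (3).* For $F\in P_\lambda(E)$, define $FRu$ iff $u\in\lambda(F)$ and $\mathsf{Forc}(F)\subseteq\mathsf{Forc}(u)$. By the negative razor and lemma 2.1, each node is related to a world in $E$.

Let $FRu$, and let $G\subseteq F$ be a node. Choose $v\in\lambda(G)$ simplest in $G$. Then $\mathsf{Forc}(v)=\mathsf{Forc}(G)\subseteq\mathsf{Forc}(F)\subseteq\mathsf{Forc}(u)$, so $u\preceq v$. By (o2), each neighborhood of $u$ contains some $u'\preceq v$ in $\lambda(G)$, and then $GRu'$. So $R$ is a forcing relation. $\square$

*Proof of proposition 6.* Let $\nu$ be a solution. Set $\lambda(E)=\nu(E)$ if $\nu(E)$ is an answer containing a simplest world of $E$, and set $\lambda(E)=\mathsf{rel}(E)$ otherwise. By normality, each $w$ has a locking state for $\nu$ included in ${\uparrow}w$, and that state is locking for $\lambda,w$. By construction and lemma 2.3, $\lambda$ satisfies the negative razor. So it is optimal, by proposition 5.

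Let $\mu,C,E,E_0,\dots,E_n$ be as in the definition of reversal optimality. For $i<n$, we have $\lambda(E_{i+1})\subseteq\mathsf{rel}(E_{i+1})\subseteq\mathsf{rel}(E_i)$. Since successive outputs are disjoint, $\lambda(E_i)\neq\mathsf{rel}(E_i)$, so $\lambda$ conjectures at $E_i$.

Let $G\subseteq E_n$ be locking for $\lambda$ and a world in $C$. Consider the chain $E_0,\dots,E_n,G$ if $\lambda$ conjectures at $E_n$, and the chain $E_0,\dots,E_{n-1},G$ otherwise. In the latter case, $\lambda(G)=C\subseteq\lambda(E_n)$. The chain lies in $P_\lambda(E)$, which is forcible in $E$. The simulation in the proof of proposition 1 matches it with nested states in $E$ at which $\mu$ makes the same conjectures, the last of which contains a world in $C$. The first $n+1$ of those states are as required. Cycle optimality is a special case. The final claim follows from proposition 4. $\square$

*Proof of proposition 7.* Let $\tau$ translate $E$ into $F$, and let $P\in\mathsf{Forc}(E)$. Define $sRw'$ iff $w'\in\ell(s)$ and $\tau$ sends some stream in $E$, for some $w\in M_s$, to a stream for $w'$. Since $E$ meets each $M_s$, each node is related to a world in $F$.

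Suppose that $sRw'$ is witnessed by $w$ and $(U_n)$. Let $t\ge s$ and $G\in\mathcal I(w')$. Choose $n$ such that $\tau(U_0,\dots,U_n)\subseteq G$. There is $v\in U_n\cap M_t$. Extend $U_0,\dots,U_n$ to a stream for $v$. Its translation is a stream for some $v'\in\ell(t)$, and $v'\in\tau(U_0,\dots,U_n)\subseteq G$. So $R$ is a forcing relation, and $P\in\mathsf{Forc}(F)$.

For the converse, let $\lambda$ be optimal and suppose that $\mathsf{Forc}(E)\subseteq\mathsf{Forc}(F)$. By proposition 5, $P_\lambda(E)$ is forcible in $F$. We describe a translation by its action on a stream $(U_n)$ for $w$ in $E$.

The translator extracts information states from the stream, starting with $G_0=E$ at stage $0$. If $G_k$ was chosen at stage $m$, it waits for a stage $n>m$ at which some state $G$ satisfies $U_n\subseteq G\subseteq G_k\cap U_m$, and lets $G_{k+1}$ be such a state. That stage arrives, because $G_k\cap U_m$ is a neighborhood of $w$. So $(G_k)$ is a nested neighborhood basis at $w$, and $\lambda(G_k)=\phi(w)$ for all large $k$.

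The translator outputs $F$ until $\lambda$ first conjectures at some $G_k$. It then chooses a *target* in $F\cap M_{G_k}$, and starts to output a stream for the target in $F$. Suppose that the current target was chosen from $M_{G_k}$, and that $\lambda$ conjectures an answer other than $\lambda(G_k)$ at a later state $G_j$. The latest output $V$ is a neighborhood of the target, and $G_j\subseteq G_k$, so $V$ meets $M_{G_j}$. The translator chooses a new target in $V\cap M_{G_j}$, and continues with a stream for it inside $V$.

The target changes finitely often, and the final target lies in $\phi(w)$. The outputs are nested, so they form a stream in $F$ for the final target. $\square$

*Proof of proposition 8.* Let $\lambda$ be an objective solution, and let $w\in A$ be simplest in $E$. Choose $F\subseteq E$ locking for $\lambda,w$. By lemma 2.1,
$$\mathsf{Forc}(w)\subseteq\mathsf{Forc}(F)\subseteq\mathsf{Forc}(E)=\mathsf{Forc}(w).$$
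So $E\equiv F$, by proposition 7. Hence, $\lambda(E)=\lambda(F)=A$. If the question is finite, then $\lambda$ witnesses solvability, so an optimal solution exists by proposition 6. $\square$

**Lemma 4.** *A normal problem with an objective solution has no ties.*

*Proof of lemma 4.* Let $\lambda$ be an objective solution, and let $w,v$ have the same degree. Choose locking states $E\subseteq{\uparrow}w$ for $w$ and $F\subseteq{\uparrow}v$ for $v$. By lemma 2.1, $\mathsf{Forc}(E)=\mathsf{Forc}(w)=\mathsf{Forc}(v)=\mathsf{Forc}(F)$. By propositions 6 and 7, $E\equiv F$. So $\phi(w)=\lambda(E)=\lambda(F)=\phi(v)$. $\square$

*Proof of proposition 9.* An objective, optimal solution satisfies the negative razor by proposition 5, and the positive razor by proposition 8. That is the first claim.

*From (1) to (2).* Statement (1) does not depend on the basis, so fix any basis. If $w\in E\subseteq{\uparrow}w$, then $w$ is simplest in $E$. Since there are no ties, $\lambda_{\mathsf{Ock}}(E)=\phi(w)$. So $\lambda_{\mathsf{Ock}}$ is a solution, by normality. It satisfies the negative razor, by its definition and lemma 2.3, so it is optimal.

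By lemma 2.2, $\mathsf{Forc}(E)$ determines which answers contain simplest worlds of $E$. Its one-node patterns determine $\mathsf{rel}(E)$. So $\lambda_{\mathsf{Ock}}(E)$ is a function of $\mathsf{Forc}(E)$, and objectivity follows from proposition 7.

*From (2) to (3).* Close $\mathcal I$ under non-empty, finite unions.

*From (3) to (1).* Let $\mathcal I$ be closed under finite unions, and let $\lambda$ be objective and optimal, so that it satisfies both razors. Fix $w$, let $A=\phi(w)$, and let $E$ be locking for $\lambda,w$. We show that $E\subseteq{\uparrow}w$.

First, let $v\in E\setminus A$, and suppose that $w\not\preceq v$. Since ${\downarrow}v$ is closed, there is $F\in\mathcal I(w)$ included in $E\setminus{\downarrow}v$. Let $G\subseteq E$ be locking for $\lambda,v$. Then $w\in F\cup G\subseteq E$, so $\lambda(F\cup G)=A$. By the negative razor, some $u\in A$ is simplest in $F\cup G$. Since $u\preceq v$, we have $u\notin F$. So $u$ is in $G$, and is simplest there. By the positive razor, $\lambda(G)=A$. But $\lambda(G)=\phi(v)\ne A$. Therefore, $w\preceq v$ for all $v\in E\setminus A$.

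Next, let $P\in\mathsf{Forc}(E)$. If $\ell(t)\ne A$, choose $v\in E\cap M_t$. The cone above $t$ is in $\mathsf{Forc}(v)\subseteq\mathsf{Forc}(w)$, so $w\in\mathsf{cl}(M_t)$. It follows that the largest forcing relation for $P$ remains a forcing relation when one adds all pairs $(s,w)$ such that $\ell(s)=A$. So $w\in M_s$ for each such $s$. Hence, $P\in\mathsf{Forc}(w)$.

Thus, $\mathsf{Forc}(E)=\mathsf{Forc}(w)$, so $E\subseteq{\uparrow}w$. Since $w$ was arbitrary, upward sets are open by transitivity, and $\mathfrak P$ is normal. By lemma 4, it has no ties. $\square$

*Proof of proposition 10.* The problem is normal, by proposition 4. So (1) implies (3) by lemma 4, and (3) implies (2) by proposition 9. Evidently, (2) implies (1).

If $w,v$ are tied, then $\phi(w)$ and $\phi(v)$ are both dense in ${\downarrow}w={\downarrow}v$, by (o2). So (4) implies (3). Conversely, suppose that distinct answers $A,B$ are dense in non-empty $X$. Since there is no infinite, strictly ascending chain, some $w\in X$ is maximal in $X$. The open set ${\uparrow}w$ contains some $a\in X\cap A$ and some $b\in X\cap B$. By maximality, both have the same degree as $w$, so they are tied. So (3) implies (4).

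Statement (5) immediately implies (4). Assume (4), and let $X$ be non-empty. Choose a non-empty, relatively open $O\subseteq X$ that meets as few answers as possible. Each answer that meets $O$ is dense in $O$, so there is only one. Hence, (5) holds. $\square$

*Proof of proposition 11.* Let $W$ be hereditarily Baire, and let $\lambda$ solve a finite question on $W$. By propositions 9 and 10, it suffices to verify statement (4) of proposition 10. Suppose that two answers are dense in non-empty $X$. Then they are dense in $K=\mathsf{cl}(X)$.

Let $L_E$ be the set of worlds in $K$ for which $E$ is locking. Those countably many sets cover $K$, so some $\mathsf{cl}(L_E)$ includes a non-empty, relatively open $O\subseteq K$. Since $L_E\subseteq E$, the set $O\cap E$ is non-empty. Let $v\in O\cap E$, and let $F\subseteq E$ be locking for $v$. Then $F$ meets $L_E$, so $\phi(v)=\lambda(F)=\lambda(E)$. So $O\cap E$ is included in one answer. Contradiction.

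For the second claim, let $K$ be a closed subspace that is not Baire. Then some non-empty, relatively open $O\subseteq K$ is the union of an increasing sequence of sets $N_k$ that are closed and nowhere dense in $O$. Let $O_0,O_1,\dots$ list the non-empty intersections of states with $O$. Passing to a subsequence, we may assume that $N_{k+1}\setminus N_k$ meets each of $O_0,\dots,O_k$.

Let $A$ be the union of the sets $N_{k+1}\setminus N_k$ for even $k$. Then $A$ and $W\setminus A$ are both dense in $O$, so the question $\{A,W\setminus A\}$ has no objective solution, by proposition 10. But each of its answers is a countable union of sets from among $W\setminus K$, $K\setminus O$, $N_0$, and the differences $N_{k+1}\setminus N_k$, all of which are locally closed. A countable question whose answers are countable unions of locally closed sets is solvable (Baltag et al., 2016). $\square$

## References

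Alexandru Baltag, Nina Gierasimczuk, and Sonja Smets. On the solvability of inductive problems: A study in epistemic topology. In *Proceedings of TARK 2015*. arXiv:1606.07518, 2016.

David Fernández-Duque. On the modal definability of simulability by finite transitive models. *Studia Logica*, 98:347–373, 2011.

Konstantin Genin and Kevin T. Kelly. The topology of statistical verifiability. In *Proceedings of TARK 2017*. arXiv:1707.09378, 2017.

Konstantin Genin and Kevin T. Kelly. Theory choice, theory change, and inductive truth-conduciveness. *Studia Logica*, 107:949–989, 2019.

Nelson Goodman. *Fact, Fiction, and Forecast*. Harvard University Press, 1983.

Ian Hacking. Salmon's vindication of induction. *The Journal of Philosophy*, 62:260–266, 1965.

Peter Hertling. *Topologische Komplexitätsgrade von Funktionen mit endlichem Bild*. Informatik-Berichte 152, FernUniversität Hagen, 1993.

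Kevin T. Kelly. Ockham's razor, empirical complexity, and truth-finding efficiency. *Theoretical Computer Science*, 383:270–289, 2007.

Kevin T. Kelly, Konstantin Genin, and Hanti Lin. Simplicity, truth, and topology. Manuscript, October 16, 2014.

Takayuki Kihara and Victor Selivanov. Wadge-like degrees of Borel bqo-valued functions. arXiv:1909.10835, 2019.

Richard Laver. On Fraïssé's order type conjecture. *Annals of Mathematics*, 93:89–111, 1971.

Wei Luo and Oliver Schulte. Mind change efficient learning. *Information and Computation*, 204:989–1011, 2006.

C. St. J. A. Nash-Williams. On well-quasi-ordering infinite trees. *Proceedings of the Cambridge Philosophical Society*, 61:697–720, 1965.

Yann Pequignot. A Wadge hierarchy for second countable spaces. *Archive for Mathematical Logic*, 54:659–683, 2015.

Wesley C. Salmon. On vindicating induction. *Philosophy of Science*, 30:252–261, 1963.

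Oliver Schulte. Means-ends epistemology. *The British Journal for the Philosophy of Science*, 50:1–31, 1999.

Victor Selivanov. Hierarchies of $\Delta^0_2$-measurable $k$-partitions. *Mathematical Logic Quarterly*, 53:446–461, 2007.

Fons van Engelen, Arnold W. Miller, and John Steel. Rigid Borel sets and better quasiorder theory. *Contemporary Mathematics*, 65:199–222, 1987.
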